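# Scalable Preconditioned Stochastic Optimization Using Only the Core of a Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank approximations to full-matrix AdaGrad adapt to $k$ dominant directions of $p$-dimensional data by storing a $p\times k$ matrix. We ask whether this tall matrix is needed, or whether the small covariance matrix of the randomly projected data is enough. We answer the question for linear prediction with i.i.d. features and adversarial convex Lipschitz losses. Our algorithm, Ada-Core, replaces each product with the tall matrix by a short sweep over the features that arrive next. For every feature distribution with finite second moment and effective dimension $k$, a layered version attains the full-matrix regret $\sqrt{kT}$, up to logarithms, with $\tilde O(p+k^2)$ memory and time per round. For Gaussian and similar data, one layer suffices and maintains a parameter vector in the original space. For general distributions we prove that attaining this regret with such a vector costs $\Omega(pk)$ bits.

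## 1 Introduction

Adaptive methods such as AdaGrad [8] fit their steps to the geometry of the data. When features are dense and correlated, this geometry is described by a $p\times p$ matrix $G$ that is too large to store. Krummenacher et al. [13] consider two ways of compressing it with a random projection $\Pi\in\mathbb R^{\tau\times p}$. The first runs AdaGrad on projected gradients and keeps only the $\tau\times\tau$ *core* $\Pi G\Pi^\top$. They set it aside because it does not recover a solution in the original space. The second, RadaGrad, keeps the *tall* sketch $G\Pi^\top$. Its successors also keep a tall matrix, so each preconditioned direction costs another copy of the model.

In this work we determine when the tall matrix can be dropped, for data drawn i.i.d. as in [13, Section 2]. Section 3.1 describes a preconditioner that uses the tall matrix in only two products. Section 3.2 shows that the data stream can carry out both products. For Gaussian data this preconditions about $\sqrt p$ directions at nearly the cost of stochastic gradient descent (SGD), and returns a solution in the original space. Section 3.3 removes all distributional assumptions beyond a second moment, by letting the current feature select one of $O(\log T)$ linear predictors. Section 4 shows that a learner which commits to one linear predictor cannot do this with $pk$ bits of memory.

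### 1.1 Related work

Frequent Directions [11] underlies sketched versions of online Newton [14], MetaGrad [23] and AdaGrad [10, 25]. All use $\Theta(pk)$ memory at rank $k$, which is optimal for approximating the covariance [11]. For i.i.d. least squares, Wan and Fang [24] also store a $p\times k$ factor, and show that their rank is near-optimal within a class of methods with fixed identity-plus-low-rank preconditioners. We avoid these barriers because our algorithm never holds an approximation of the covariance. The online methods above allow arbitrary gradient sequences, whereas we need i.i.d. features.

CompAdaGrad [19] keeps a core and a diagonal, but its regret bound retains the diagonal AdaGrad term on the complement of the random subspace. Cutkosky and Sarlós [6] obtain a full-matrix bound in linear memory when the summed gradient exceeds a first-order regret bound. LiSSA [1] applies an inverse Hessian by sampling, with a sample count governed by the condition number. Dual random projection [26] and basis-free solvers [2, 7] avoid storing a tall factor, but revisit the same data.

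Several of our ingredients are known. The preconditioner in Section 3.1 is a ridge form of Mandel's balancing preconditioner [15]. The core is a clipped scatter estimate [17, 20], computed by a contraction in the spirit of [4]. Sorting points by leverage recalls outlier removal [9]. We treat delays by perturbed iterates [16], and the lower bound adapts the orthogonal-vector argument of Marsden et al. [18].

**Structured projections.** We pad $p$ to a power of two and take $\Pi=\sqrt{p/\tau}\,\mathbf S\boldsymbol\Theta\mathbf D$. Here $\mathbf D$ is a diagonal of random signs, $\boldsymbol\Theta$ is the orthogonal Walsh–Hadamard matrix, and $\mathbf S$ samples $\tau$ rows uniformly with replacement. The matrix $\Pi$ takes $O(p+\tau)$ space, is applied in $O(p\log p+\tau)$ time, and always satisfies $\|\Pi\|_F^2=p$.

### 1.2 Problem setting

Features $x_1,x_2,\dots\in\mathbb R^p$ are i.i.d. with unknown second moment $\Sigma=\mathbb E\,xx^\top$. In round $t$ the learner sees $x_t$, predicts $\hat y_t$, suffers $\ell_t(\hat y_t)$ and receives $c_t\in\partial\ell_t(\hat y_t)$. We write $g_t=c_tx_t$. Each $\ell_t$ is convex and $1$-Lipschitz. It is chosen by an adversary who sees everything up to round $t$, including $\Pi$ and the learner's memory, but nothing later. The regret against a set $\mathcal U$ is

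$$\mathrm{Reg}(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(\langle u,x_t\rangle)\big).$$

A learner is *proper* if $\hat y_t=\langle\beta_t,x_t\rangle$ for an integrable $\beta_t\in\mathbb R^p$ chosen before $x_t$ is drawn.

Let $\|u\|_Q^2=u^\top Qu$. For $\lambda>0$ define

$$H=\Sigma+\lambda I,\qquad d_\lambda=\operatorname{tr}(\Sigma H^{-1}),\qquad \mathcal E_D=\{u:\|u\|_H\le D\}.$$

The learner is given $T$, $\lambda$, a bound $k\in[1,p]$ on the effective dimension $d_\lambda$, and a bound $\Lambda\ge1$ on $\operatorname{tr}\Sigma/\lambda$. We put $L=\lceil\ln(4pT\Lambda)\rceil$, and $\tilde O$ hides fixed powers of $L$. Memory is counted in real numbers unless we say bits.

## 2 What preconditioning gains in high dimensions

The familiar bound $\|u\|\operatorname{tr}G^{1/2}$ never improves on the bound for a tuned scalar step size [5]. The gain from a full matrix appears when the direction of the comparator is taken into account. The following standard bounds are our benchmarks.

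**Proposition 1.** *Consider $\beta_{t+1}=\beta_t-Qg_t$ with $\beta_1=0$.*

1. *A suitable multiple $Q$ of $H^{-1}$ gives $\mathrm{Reg}(\mathcal E_D)\le D\sqrt{d_\lambda T}$.*
2. *A suitable multiple of $\Sigma^{-1/2}$, the population form of full-matrix AdaGrad, gives regret at most $D_1\sqrt{T\operatorname{tr}\Sigma^{1/2}}$ against $\{u:u^\top\Sigma^{1/2}u\le D_1^2\}$.*

*For centred Gaussian features, an adversary can force $\mathrm{Reg}(\mathcal E_D)\ge D\sqrt{d_\lambda T/3}$ on every learner.*

As an example take the spectrum $\lambda_j(\Sigma)=j^{-\alpha}$ with $\alpha>1$, studied in [13]. For $\lambda=k^{-\alpha}$ we have $d_\lambda=O(k)$. Against unit comparators with $u^\top\Sigma u\le\lambda$, the first bound is $O(k^{(1-\alpha)/2}\sqrt T)$, while the SGD bound is of order $\sqrt T$.

With $\tilde O(p)$ memory a tall sketch has polylogarithmic rank. The results below allow $k=\sqrt p$ in the same memory, and give regret $\tilde O(p^{(1-\alpha)/4}\sqrt T)$. A tall sketch of that rank has $p^{3/2}$ entries.

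## 3 Preconditioning without the tall sketch

In the constructions and proofs we divide the features by $\sqrt\lambda$ and multiply the parameters by $\sqrt\lambda$, so that $\lambda=1$. The theorems are invariant under this change. We fix $\tau=\lceil c_0(k+L)L\rceil$ for a large absolute constant $c_0$.

### 3.1 A preconditioner with one tall factor

Fix an integer clipping level $r\ge\tau$. For a positive definite $\tau\times\tau$ matrix $B$ let

$$\omega_B(x)=\min\Big\{1,\frac r{\|\Pi x\|^2_{B^{-1}}}\Big\},\qquad \bar x=\sqrt{\omega_B(x)}\,x,\qquad \bar\Sigma=\mathbb E\,\bar x\bar x^\top,\qquad C=I+\Pi\bar\Sigma\Pi^\top .$$

We call $B$ *calibrated* if $\frac12C\preceq B\preceq2C$. Section B finds such a core $B\succeq I$ from $rn_*$ features, where $n_*=O(L^5)$. Define

$$K=\bar\Sigma\Pi^\top C^{-1},\qquad R=I-K\Pi,\qquad P_0=\Pi^\top C^{-1}\Pi+R^\top R. \tag{1}$$

The matrix $K$ is a normalized population version of RadaGrad's sketch, and $R$ removes the part of a feature that its projection predicts. Lemma 8 shows that $P_0\succeq H^{-1}$ and $\operatorname{tr}(P_0\bar\Sigma)\le3\tau$. These are the two properties behind the first bound of Proposition 1. The only expensive operations in applying $P_0$ are one product with $K$ and one with $K^\top$.

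### 3.2 Ada-Core: replacing the factor by the stream

Ada-Core sums the gradients over a block of rounds. During the next block, a *first sweep* subtracts multiples of incoming features from this sum, which emulates $R$. During the block after that, a *second sweep* regresses the predictions of the resulting vector on the projected features, which emulates $R^\top$.

**Algorithm 1** Ada-Core

**Input:** $\Pi$, $r\ge\tau$, $\gamma>0$, $\eta\ge0$. Set $h=1/(4r)$ and $m=8rL$.

Play $0$ for $rn_*$ rounds while computing $B$ by Algorithm 2. Set $z,s,q,w\in\mathbb R^p$ and $v,a,b,f,f'\in\mathbb R^\tau$ to zero. In each later round:

1. Play $\beta_t=z+\Pi^\top v$ and receive $x_t$ and $g_t$.
2. $s\leftarrow s+g_t$ and $v\leftarrow v-\eta B^{-1/2}\Pi g_t$.
3. *Project:* $\phi=\Pi\bar x_t+\xi_t$, with a fresh uniform $\xi_t\in\{\pm1\}^\tau$.
4. *First sweep:* $\alpha=h\,\phi^\top B^{-1}a$, then $q\leftarrow q-\alpha\bar x_t$ and $a\leftarrow a-\alpha\phi$.
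5. *Second sweep:* $b\leftarrow b+h\,(\langle\bar x_t,w\rangle-\langle\phi,b\rangle)B^{-1}\phi$.
6. After every $m$ rounds, in this order:
   - $z\leftarrow z-\gamma\Delta$, where $\Delta=w+\Pi^\top(f'-b)$;
   - $(w,b,f')\leftarrow(q,0,f)$;
   - $(q,a,f)\leftarrow(s,\Pi s,B^{-1}\Pi s)$ and $s\leftarrow0$.

The state consists of $\Pi$, a constant number of vectors, and the core. The sweeps are too short to reproduce the two products accurately. However, the mean of the second sweep is exactly the transpose of the mean of the first. Their composition is therefore unbiased for a fixed symmetric matrix.

**Proposition 2.** *Outside an event of probability $2e^{-5L}$ determined by $(\Pi,B)$, there is a symmetric $P$ with $\frac13P_0\preceq P\preceq4P_0$ and the following property. For every block sum $s$, the update $\Delta$ produced from it satisfies*

$$\mathbb E\,\Delta=Ps,\qquad \mathbb E\|\Delta\|^2_{P^{-1}}\le814\,\|s\|^2_{P_0},$$

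*where the expectation is over the next two blocks.*

The delay is affordable because the preconditioned features have variance $O(1)$ in every direction. An adversary can then give a block of $m$ gradients a drift of squared length only $O(m^2)$. For $m=\tilde O(k)$ this is of the same order as the variance term $m\tau$.

**Theorem 3.** *Suppose that $\mathbb E[\|x\|_{H^{-1}}^2xx^\top]\preceq\rho\Sigma$ for a known $\rho\ge k$, and take $r=\tau+\lceil24\rho\rceil$. Ada-Core is proper, stores $O(p)+\tilde O(k^2)$ numbers, and takes $\tilde O(p+k^2)$ amortized time per round. With suitable step sizes:*

1. $\mathrm{Reg}(\mathcal E_D)=\tilde O(D\sqrt{\rho T})$.
2. *For $\mathcal U=\{u:\|u\|\le D_0,\ u^\top\Sigma^{1/2}u\le D_1^2\}$,*

$$\mathrm{Reg}(\mathcal U)\le3D_1\sqrt{T\operatorname{tr}\Sigma^{1/2}}+\tilde O\big(D_0\sqrt{\lambda\rho T}+D_0\,\rho\,\|H\|^{1/2}\big).$$

The parameter $\rho$ is a regularized form of the statistical condition number of [12]. One may take $\rho=k+2$ for centred Gaussians, and $\rho=\kappa k$ whenever $\mathbb E\langle x,u\rangle^4\le\kappa(u^\top\Sigma u)^2$ for all $u$.

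For Gaussian data and $k=O(d_\lambda)$, the first bound is thus optimal up to logarithms, even among learners with unlimited memory. For the second bound, the choice $\lambda=k^{-1}\sum_{j>k}\lambda_j(\Sigma)$ gives $d_\lambda\le2k$. The regret is then three times the full-matrix AdaGrad bound, plus $\tilde O\big(D_0(T\sum_{j>k}\lambda_j(\Sigma))^{1/2}\big)$ and a start-up cost.

### 3.3 Arbitrary feature distributions

If large features are rare, $\rho$ can far exceed $k$, because a short sweep does not meet them. Rare features also produce gradients rarely, so they can tolerate longer sweeps. We therefore run one copy of the algorithm per time scale.

**Layered Ada-Core.** Run copies $j=0,\dots,\lceil\log_2T\rceil$ of Algorithm 1 with a common $\Pi$, with $r_j=2^j\tau$, $\eta=0$ and $\gamma=D/\sqrt{\tau LT}$. A copy is *active* once its core $B_j$ has been computed. Assign round $t$ to the first active copy with $\|\Pi x_t\|^2_{B_j^{-1}}\le r_j$. That copy predicts and receives $g_t$, and the others receive the gradient $0$. If there is no such copy, predict $0$. Every copy uses every $x_t$ for its calibration and sweeps.

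**Theorem 4.** *For every feature distribution with finite second moment, layered Ada-Core has*

$$\mathrm{Reg}(\mathcal E_D)=\tilde O\big(D\sqrt{kT}\big),$$

*with $\tilde O(p+k^2)$ memory and amortized time per round. The memory bound also holds in bits.*

## 4 When the tall sketch is necessary

The learner of Theorem 4 is not proper, since $x_t$ selects the predictor. This is unavoidable. In the next result a learner may be randomized, may know $t$, and may compute without restriction within a round. Only its state between rounds is limited.

**Theorem 5.** *There is an absolute $c>0$ with the following property. Let $k$ be an integer with $1\le k\le p/4$, and let $\sqrt T\ge\max\{p,1/c\}$ be an integer. For every proper learner with at most $pk$ bits of state, there are an adversary and a feature distribution with $\lambda=1$, $d_\lambda\le k+1$ and $\operatorname{tr}\Sigma\le T^{15}$ such that*

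$$\mathrm{Reg}(\mathcal E_1)\ge c\,T^{3/4}/\sqrt p .$$

*On the same family of distributions, a proper learner storing $O(pk)$ numbers has regret $\tilde O(\sqrt{kT})$.*

For $T\ge p^8$ the lower bound is at least $cT^{1/8}\sqrt{kT}$. For $k\approx\sqrt p$, regret $\tilde O(\sqrt{kT})$ therefore needs $\Omega(p^{3/2})$ bits from a proper learner, while $\tilde O(p)$ bits suffice for a learner that sees the feature first.

## 5 Discussion

The concern in [13] about returning a solution in the original space turns out to decide the memory cost. Without that requirement, $\tilde O(p+k^2)$ memory suffices for every i.i.d. feature distribution. With it, the same memory suffices for the Gaussian data that motivate RadaGrad, but rare large features can force $\Omega(pk)$ bits.

Our bounds hold in expectation and depend on $\Sigma$ rather than on the observed gradients. They use tuned parameters and concern unconstrained prediction; the iterates need not have small Euclidean norm. We have not optimized the logarithmic factors or run experiments. We also do not settle whether the $k^2$ term is necessary, or what is possible for features in arbitrary order.

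# Supplementary Information

## A Computational complexity

| Operation (one copy) | Time per round | Memory |
|---|---|---|
| Products with $\Pi$, $\Pi^\top$ | $O(p\log p+\tau)$ | $O(p+\tau)$ |
| Products with $B^{-1}$, $B^{-1/2}$ | $O(\tau^2)$ | $O(\tau^2)$ |
| Vector updates | $O(p+\tau)$ | $O(p+\tau)$ |
| Calibration sums and matrix powers | $O(\tau^2)$ amortized | $O(\tau^2)$ |

A matrix power costs $O(\tau^3)$ and is needed at most once per $\tau$ rounds. The layered algorithm has $O(L)$ copies.

## B Calibrating the core

**Algorithm 2** Calibration

Set $\varepsilon=1/(100L)$, $N=\lceil\varepsilon^{-1}\ln(100L)\rceil$ and $n=c_1rL^3$ for a large integer constant $c_1$. Start from $B=I$ and repeat $N$ times, each time with $n$ fresh features:

$$B\leftarrow\Big(\tfrac12B+\tfrac12I+\tfrac1{2n}\sum_{i=1}^n\omega_B(x_i)\,\Pi x_ix_i^\top\Pi^\top\Big)^{1-\varepsilon}.$$

This uses $rn_*$ features, with $n_*=c_1NL^3$.

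**Lemma 6.** *For every $\Pi$, the output satisfies $B\succeq I$, and is calibrated with probability at least $1-e^{-5L}$.*

## C Analysis

### C.1 Regret bounds

Call $x\in\mathbb R^p$ *good* if, for all $c\in\mathbb R$ and $a\in\mathbb R^p$, the vector $y=cx+\Sigma^{1/2}a$ satisfies

$$\big|\|\Pi y\|^2-\|y\|^2\big|\le\tfrac12(\|y\|^2+\|a\|^2). \tag{2}$$

Otherwise call it *bad*. Call $\Pi$ *regular* if a fixed orthonormal eigenbasis of $\Sigma$ consists of good vectors and $\mathbb E_x[\|x\|^2\mathbf 1\{x\text{ bad}\}]\le1/(100p)$.

We first state four lemmas, which are proved in Section C.2. Throughout, $\mathbb E_{t-1}$ denotes expectation given the past.

**Lemma 7.** *$\Pi$ is regular with probability at least $1-e^{-5L}$.*

**Lemma 8.** *Let $\Pi$ be regular, and put $\phi=\Pi\bar x+\xi$ and $e=\bar x-K\phi$. Then $P_0\succ0$, and:*

*(I) $\mathbb E\phi\phi^\top=C$, $\ \mathbb Ee\phi^\top=0$, $\ \mathbb Eee^\top\preceq2I$, $\ \|K\|^2\le2$ and $KCK^\top\preceq\Sigma$.*

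*(II) $\|P_0^{1/2}\bar\Sigma P_0^{1/2}\|\le2$, $\ \operatorname{tr}(P_0\bar\Sigma)\le3\tau$ and $\operatorname{tr}P_0\le7p$.*

*(III) $\|R^\top w+\Pi^\top v\|^2_{P_0^{-1}}\le\|w\|^2+\|v\|_C^2$ for all $w,v$. In particular $P_0^{-1}\preceq H$.*

*(IV) $\|Rx\|^2\le2\|\Pi x\|^2_{C^{-1}}$ for every good $x$.*

**Lemma 9.** *Let $g_1,\dots,g_n$ be adapted, with $\mathbb E_{t-1}g_tg_t^\top\preceq\Sigma_0$, and let $\pi_t=\Pr_{t-1}(g_t\ne0)$. For $Q\succeq0$,*

$$\mathbb E\Big\|\sum_tg_t\Big\|_Q^2\le2n\operatorname{tr}(Q\Sigma_0)+2\|Q^{1/2}\Sigma_0Q^{1/2}\|\;\mathbb E\Big(\sum_t\sqrt{\pi_t}\Big)^2 .$$

**Lemma 10.** *Feed Algorithm 1 any adapted $g_t=c_tx_t$ with $|c_t|\le1$. Condition on the calibration rounds, and let sums over $t$ run over the remaining rounds. Let $s_i$ be the block sums. If $\Pi$ is regular and $B$ is calibrated, then*

$$\mathbb E\sup_{\|u\|_{P_0^{-1}}\le D}\sum_t\langle g_t,z_t-u\rangle\le\frac{3D^2}\gamma+3000\,\gamma\sum_i\mathbb E\|s_i\|^2_{P_0}. \tag{3}$$

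*For arbitrary $\Pi$ and $B\succeq I$, the $L_2$ norm of $\sum_t|\langle g_t,z_t\rangle|$ is at most $\gamma e^{4L}$.*

By convexity it suffices to bound the linearized regret $\sum_tc_t(\hat y_t-\langle u,x_t\rangle)$.

We dispose of failures first. Consider an event of probability $O(e^{-5L})$ that is determined when a copy starts its sweeps. For $\gamma\le D$ and $\|u\|\le D$, its contribution to the expectation on the left of (3) is at most $O(e^{-5L})(\gamma e^{4L}+DT\sqrt\Lambda)=O(D)$.

*Proof of Theorem 3.* Assume that $\Pi$ is regular and $B$ is calibrated.

*Clipping removes little.* Let $C_*=I+\Pi\Sigma\Pi^\top$ and $l(x)=\|x\|^2_{H^{-1}}$. For good $x$, inequality (2) gives

$$\|\Pi x\|^2_{C_*^{-1}}=\min_a\big\{\|\Pi(x-\Sigma^{1/2}a)\|^2+\|a\|^2\big\}\le\tfrac32\min_a\big\{\|x-\Sigma^{1/2}a\|^2+\|a\|^2\big\}=\tfrac32l(x).$$

Let $\theta$ be the largest number in $(0,1/8]$ with $B\succeq\theta C_*$. For good $x$,

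$$\omega_B(x)\ge8\theta\min\{1,r/(12l(x))\}\ge8\theta\,(1-12l(x)/r).$$

Since $r\ge24\rho$, the moment assumption and regularity give

$$\bar\Sigma\succeq8\theta\big(\tfrac12\Sigma-\tfrac1{100p}I\big).$$

Using $\|\Pi\|^2\le p$ we get $C\succeq4\theta C_*$, and so $B\succeq2\theta C_*$. Maximality forces $\theta=1/8$. Hence $B\succeq C_*/4$ and $\Sigma\preceq2\bar\Sigma+I/(50p)$.

By Lemma 8(II), $\|P_0^{1/2}\Sigma P_0^{1/2}\|\le5$ and $\operatorname{tr}(P_0\Sigma)\le7\tau$. Lemma 9 bounds $\mathbb E\|s_i\|^2_{P_0}$ for a block of $n\le m$ rounds by $14\tau n+10n^2\le12mn$. With $\gamma=D/\sqrt{mT}$, the right side of (3) is $O(D\sqrt{mT})$.

*The calibration rounds.* Let $n_0=rn_*=\tilde O(\rho)$. By Lemma 9 with $Q=H^{-1}$, these rounds cost at most

$$2\sqrt{n_0\min\{n_0,T\}}\,\sup_u\|u\|_H .$$

Since $P_0^{-1}\preceq H$, part 1 follows with $\eta=0$.

*Part 2.* The identity $u=R^\top u+\Pi^\top K^\top u$ gives

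$$\langle g_t,\beta_t-u\rangle=\langle g_t,z_t-R^\top u\rangle+\langle\Pi g_t,v_t-K^\top u\rangle .$$

By Lemma 8(III), $\|R^\top u\|_{P_0^{-1}}\le D_0$. With $\gamma=D_0/\sqrt{mT}$ the first terms therefore contribute $O(D_0\sqrt{mT})$. By inequality (4) below, the second terms contribute at most

$$\frac1{2\eta}\sup_u u^\top KB^{1/2}K^\top u+\frac{\eta T}2\operatorname{tr}(B^{-1/2}\Pi\Sigma\Pi^\top).$$

Lemma 8(I) gives $(KC^{1/2}K^\top)^2\preceq2KCK^\top\preceq2\Sigma$. By operator monotonicity, $KB^{1/2}K^\top\preceq\sqrt2\,KC^{1/2}K^\top\preceq2\Sigma^{1/2}$.

Let $u_j$ be the good eigenvectors of $\Sigma$. From $B\succeq C_*/4$ and the triangle inequality for the nuclear norm,

$$\operatorname{tr}(B^{-1/2}\Pi\Sigma\Pi^\top)\le2\|\Pi\Sigma^{1/2}\|_*\le2\sum_j\sqrt{\lambda_j(\Sigma)}\,\|\Pi u_j\|\le\sqrt6\operatorname{tr}\Sigma^{1/2}.$$

With $\eta=D_1/\sqrt{T\operatorname{tr}\Sigma^{1/2}}$, the contribution is at most $2.3\,D_1\sqrt{T\operatorname{tr}\Sigma^{1/2}}$. On the failure event we use

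$$\mathbb E\sum_t|\langle\Pi g_t,v_t\rangle|\le\eta pT^2\operatorname{tr}\Sigma\le e^LD_1\sqrt{T\operatorname{tr}\Sigma^{1/2}}.$$

That event has probability at most $2e^{-5L}$, so the constant stays below $3$. ∎

*Proof of Theorem 4.* If $B_j$ is calibrated, then

$$\Pr\big(\|\Pi x\|^2_{B_j^{-1}}>r_j\big)\le\frac{\mathbb E\|\Pi\bar x\|^2_{B_j^{-1}}}{r_j}\le\frac{\operatorname{tr}(B_j^{-1}C_j)}{r_j}\le2^{1-j}.$$

The linearized regret splits into one sum per copy and a sum over the unassigned rounds.

*Copy $j$.* Condition on the past when the copy becomes active. Except with probability $3e^{-5L}$, the projection is regular and $B_j$ is calibrated, as is $B_{j-1}$ if $j\ge1$.

The copy receives a nonzero gradient only if it does not clip $x_t$. Its gradients therefore have conditional second moment at most its own $\bar\Sigma$. For $j\ge1$ it is also necessary that copy $j-1$, which is already active, clips $x_t$. Thus $\pi_t\le2^{2-j}$, and this bound is trivial for $j=0$.

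For a block of $n\le m=8L2^j\tau$ rounds, Lemmas 8(II) and 9 give

$$\mathbb E\|s_i\|^2_{P_0}\le6\tau n+16\cdot2^{-j}n^2\le134\,\tau Ln.$$

The longer delay has cancelled against the smaller frequency. By (3) and $P_0^{-1}\preceq H$, each of the $O(L)$ copies contributes $O(D\sqrt{\tau LT})$.

*Unassigned rounds.* If $j$ is the last active copy at time $t$, then $t\le2^{j+1}\tau n_*$. When all active cores are calibrated, the round is therefore unassigned with conditional probability at most $4\tau n_*/t$. The same bound holds when no copy is active. Hence

$$\mathbb E\Big(\sum_t\sqrt{\pi_t}\Big)^2\le16\tau n_*T+O(LT^2e^{-5L}).$$

Lemma 9 with $Q=H^{-1}$ bounds the cost of these rounds by $O(D\sqrt{\tau n_*T})$. This proves the regret bound.

*Bits.* By scaling take $D=1$. Between rounds, round every stored entry to a multiple of $e^{-c_2L}$ for a large constant $c_2$. Predict $0$ permanently once some $\|x_t\|$ exceeds $e^{10L}$. This cutoff has probability at most $e^{-19L}$. By Cauchy–Schwarz and the last claim of Lemma 10, it changes the expected linearized regret by $O(1)$.

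Round the cores upward in the semidefinite order. They dominate $I$, so small absolute errors are small relative errors. These fit within the error $\varepsilon/100$ allowed per stage in the proof of Lemma 6. Given the stored cores, the weights and assignments are computed exactly.

The vector recursions are linear. Their only repeated factors, $I-h\phi\phi^\top B^{-1}$ and its transpose, are contractions in $\|\cdot\|_{B^{-1}}$ and $\|\cdot\|_B$ respectively. Before the cutoff, all stored values and all error amplification factors are thus $e^{O(L)}$. For large $c_2$, the predictions are within $1/T$ of those of the exact recursions fed the same $c_t$. Our bound on the linearized regret applies to those recursions, and each entry takes $O(L)$ bits. ∎

### C.2 Proofs of supporting results

*Proof of Proposition 1.* Expanding $\|\beta_{t+1}-u\|^2_{Q^{-1}}$ and telescoping gives

$$\sum_t\langle g_t,\beta_t-u\rangle\le\tfrac12\|u\|^2_{Q^{-1}}+\tfrac12\sum_t\|g_t\|_Q^2. \tag{4}$$

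Both upper bounds follow from $\mathbb E\|g_t\|^2_Q\le\operatorname{tr}(Q\Sigma)$ by tuning the multiple. For the second we work on the range of $\Sigma$.

For the lower bound take $\ell_t(y)=\pm y$ with independent random signs. Then $\mathrm{Reg}(\mathcal E_D)=D\,\mathbb EY$, where $Y=\|\sum_tg_t\|_{H^{-1}}$. We have $\mathbb EY^2=Td_\lambda$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$, and Hölder's inequality finishes the proof. ∎

*Proof of Lemma 6.* The property $B\succeq I$ is preserved at each stage. Let

$$\delta(B,B')=\min\{t\ge0:e^{-t}B\preceq B'\preceq e^tB\}$$

be the Thompson metric, and let $M(B)=\frac12(B+C(B))$.

If $B'\preceq e^tB$ with $t\ge0$, then $\omega_{B'}\le e^t\omega_B$. So $M$ is nonexpansive for $\delta$. By operator monotonicity, $B\mapsto M(B)^{1-\varepsilon}$ contracts $\delta$ by the factor $1-\varepsilon$. Since $\|C(B)\|\le1+p\Lambda\le e^L$, this map preserves $\{I\preceq B\preceq e^LI\}$ and has a fixed point $B_*$ there. The fixed point satisfies $\delta(B_*,M(B_*))\le\varepsilon L=0.01$.

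Each random summand in a stage is at most $\frac r{2n}B\preceq\frac rnM(B)$. Apply Theorem 11 with $t=\varepsilon/200$ after conjugating by $M(B)^{-1/2}$. For large $c_1$, with probability at least $1-e^{-5L}$, the matrix in parentheses is within distance $\varepsilon/100$ of $M(B)$ at every stage.

The output then has $\delta(B,B_*)\le(1-\varepsilon)^NL+0.01\le0.02$, and so $\delta(B,M(B))\le0.05$. It follows that $C=2M(B)-B$ lies between $0.9B$ and $1.11B$. ∎

*Proof of Lemma 7.* We use the standard stable-rank embedding argument [3, 21]. Fix $x$. The subspace $\{(cx+\Sigma^{1/2}a,\,a)\}\subset\mathbb R^{2p}$ has an orthonormal basis formed by the columns of $\binom{\Sigma^{1/2}}{I}H^{-1/2}$ and at most one more vector. Let $W$ be the upper half of this basis. Then $\|W\|\le1$ and $\|W\|_F^2\le k+1$, and $x$ is good exactly when $\|W^\top(\Pi^\top\Pi-I)W\|\le\frac12$.

The norm of a row of $\boldsymbol\Theta\mathbf DW$ is a convex, $p^{-1/2}$-Lipschitz function of the signs, with mean at most $\sqrt{(k+1)/p}$. By Theorem 12, all rows have squared norm $O((k+L)/p)$ except with probability $e^{-13L}$. Given this, $W^\top\Pi^\top\Pi W$ is a sum of $\tau$ independent semidefinite matrices of norm $O((k+L)/\tau)$, with total mean $W^\top W$. By Theorem 11, $x$ is bad with probability at most $e^{-12L}$ when $c_0$ is large.

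A union bound, Fubini's theorem and Markov's inequality now show that $\Pi$ fails to be regular with probability at most $(p+100p\Lambda)e^{-12L}\le e^{-5L}$. ∎

*Proof of Lemma 8.* The matrix $\bar\Sigma$ depends on $\Pi$, but always $\bar\Sigma\preceq\Sigma$. Hence $\bar\Sigma^{1/2}=\Sigma^{1/2}V$ for some $\|V\|\le1$. For good $x$ and all $c,a$, inequality (2) gives

$$\|cx+\bar\Sigma^{1/2}a\|^2\le2\|\Pi(cx+\bar\Sigma^{1/2}a)\|^2+\|a\|^2. \tag{5}$$

Put $Z=\Pi\bar\Sigma^{1/2}$, so that $C=I+ZZ^\top$. Good vectors exist, and the case $c=0$ gives $I+\bar\Sigma\preceq2(I+Z^\top Z)$.

(I) We have $\mathbb E\phi\phi^\top=C$ and $\mathbb E\bar x\phi^\top=KC$. Thus $\mathbb Ee\phi^\top=0$, and

$$\mathbb Eee^\top=\bar\Sigma-KCK^\top=\bar\Sigma^{1/2}(I+Z^\top Z)^{-1}\bar\Sigma^{1/2}\preceq2\bar\Sigma(I+\bar\Sigma)^{-1}.$$

This matrix is semidefinite, with norm at most $2$ and trace at most $2k$. Since $e=R\bar x-K\xi$ has uncorrelated terms, $KK^\top\preceq\mathbb Eee^\top$.

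(II) The matrix $\Phi=\binom{C^{-1/2}\Pi}{R}$ is injective, and $P_0=\Phi^\top\Phi$. The vector $(C^{-1/2}\phi,e)$ equals $\Phi\bar x$ plus uncorrelated noise. So $\Phi\bar\Sigma\Phi^\top\preceq\operatorname{diag}(I_\tau,\mathbb Eee^\top)$, which gives the first two claims. Also $\operatorname{tr}P_0\le p+(1+\sqrt2)^2p\le7p$.

(III) We have $R^\top w+\Pi^\top v=\Phi^\top(C^{1/2}v,w)$, and $\Phi P_0^{-1}\Phi^\top$ is an orthogonal projector. Taking $w=u$ and $v=K^\top u$ gives $P_0^{-1}\preceq H$.

(IV) Write $Rx=x-\bar\Sigma^{1/2}a$ with $a=Z^\top C^{-1}\Pi x$. Then $\Pi Rx=C^{-1}\Pi x$, so $\|\Pi Rx\|^2+\|a\|^2=\|\Pi x\|^2_{C^{-1}}$. Now apply (5). ∎

*Proof of Proposition 2.* Assume that $\Pi$ is regular and $B$ is calibrated. Clipping and $B\succeq I$ give $\|\phi\|^2_{B^{-1}}\le2r+2\tau\le1/h$. Also $(1-h/2)^m\le e^{-L}\le1/(4\Lambda)$. Index the steps of each sweep by $i=1,\dots,m$.

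*First sweep.* Here $q_0=s$ and $a_0=\Pi s$. Expanding the square gives

$$\|a_i\|^2_{B^{-1}}\le\|a_{i-1}\|^2_{B^{-1}}-\alpha_i^2/h. \tag{6}$$

Moreover $\mathbb E_{i-1}\alpha_i^2=h^2\|B^{-1}a_{i-1}\|_C^2\ge\frac12h^2\|a_{i-1}\|^2_{B^{-1}}$. So $\mathbb E\|a_i\|^2_{B^{-1}}$ shrinks by a factor $1-h/2$ per step. Since $\|Ka\|^2\le\Lambda\|a\|^2_{C^{-1}}\le2\Lambda\|a\|^2_{B^{-1}}$,

$$\mathbb E\|Ka_m\|^2\le\tfrac12\|\Pi s\|^2_{B^{-1}}. \tag{7}$$

Each step changes $q-Ka$ by $-\alpha_ie_i$. Therefore

$$q_m=Rs+Ka_m-\sum_i\alpha_ie_i,$$

and the last sum is a martingale by Lemma 8(I). Lemma 8 also gives

$$\|e_i\|^2\le2\|R\bar x_i\|^2+4\tau\le12r+14p\|x_i\|^2\mathbf 1\{x_i\text{ bad}\}.$$

By Cauchy–Schwarz, $\alpha_i^2\le\|\phi_i\|^2_{C^{-1}}\mathbb E_{i-1}\alpha_i^2\le8r\,\mathbb E_{i-1}\alpha_i^2$. Using this on the bad term, regularity yields

$$\mathbb E_{i-1}[\alpha_i^2\|e_i\|^2]\le16r\,\mathbb E_{i-1}\alpha_i^2.$$

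By (6), $\sum_i\alpha_i^2\le h\|\Pi s\|^2_{B^{-1}}$, so the martingale has second moment at most $4\|\Pi s\|^2_{B^{-1}}$. We conclude that

$$\mathbb E\|q_m\|^2\le3\big(\|Rs\|^2+\tfrac92\|\Pi s\|^2_{B^{-1}}\big)\le27\|s\|^2_{P_0}.$$

The mean is $\mathbb Eq_m=\bar Rs$, where $\bar R=R+K\Gamma\Pi$ and $\Gamma=(I-hCB^{-1})^m$.

*Second sweep.* Condition on $w=q_m$ and put $d_i=K^\top w-b_i$. Then

$$d_i=d_{i-1}-h\big(\langle\phi_i,d_{i-1}\rangle+\langle e_i,w\rangle\big)B^{-1}\phi_i .$$

Lemma 8(I) gives $\mathbb Ed_m=\Gamma^\top K^\top w$, and

$$\mathbb E_{i-1}\|d_i\|_B^2\le\|d_{i-1}\|_B^2-2h\|d_{i-1}\|_C^2+h\big(\|d_{i-1}\|_C^2+2\|w\|^2\big)\le(1-\tfrac h2)\|d_{i-1}\|_B^2+2h\|w\|^2.$$

As $\|d_0\|_B^2\le2\Lambda\|w\|^2$, we get $\mathbb E\|d_m\|_C^2\le2\,\mathbb E\|d_m\|_B^2\le9\|w\|^2$.

The output $w-\Pi^\top b_m=R^\top w+\Pi^\top d_m$ has conditional mean $\bar R^\top w$. By Lemma 8(III), its expected squared $P_0^{-1}$-norm is at most $10\,\mathbb E\|w\|^2\le270\|s\|^2_{P_0}$.

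*Composition.* Since $\Delta=w-\Pi^\top b_m+\Pi^\top B^{-1}\Pi s$, we have $\mathbb E\Delta=Ps$ with

$$P=\bar R^\top\bar R+\Pi^\top B^{-1}\Pi .$$

By (7) and Jensen's inequality, $\|(\bar R-R)s\|^2\le\frac12\|\Pi s\|^2_{B^{-1}}$. Together with calibration this gives $\frac13P_0\preceq P\preceq4P_0$. Adding the squared mean and the variance, $\mathbb E\|\Delta\|^2_{P^{-1}}\le(4+3\cdot270)\|s\|^2_{P_0}$. ∎

*Proof of Lemma 9.* Let $\mu_t=\mathbb E_{t-1}g_t$. By Cauchy–Schwarz, $\mu_t\mu_t^\top\preceq\pi_t\Sigma_0$, so $\|\mu_t\|_Q^2\le\pi_t\|Q^{1/2}\Sigma_0Q^{1/2}\|$. The martingale $\sum_t(g_t-\mu_t)$ has expected squared $Q$-norm at most $n\operatorname{tr}(Q\Sigma_0)$. Combining the two parts proves the claim. ∎

*Proof of Lemma 10.* Extend the stream past $T$ with zero gradients, so that each $s_i$ produces an update $\Delta_i$. Set $\Delta_i=0$ for $i\le0$. Write $\langle\cdot,\cdot\rangle_\circ$ and $\|\cdot\|_\circ$ for the inner product and norm of $P^{-1}$.

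During block $i$ the algorithm uses

$$z^{(i)}=\hat z_i+\gamma(\Delta_{i-1}+\Delta_{i-2}),\qquad\text{where }\hat z_i=-\gamma\sum_{i'<i}\Delta_{i'}.$$

Telescoping as in (4) for $\hat z_i$, and bounding the cross terms by squares, gives

$$\sum_i\langle\Delta_i,z^{(i)}-u\rangle_\circ\le\frac{\|u\|_\circ^2}{2\gamma}+\frac{5\gamma}2\sum_i\|\Delta_i\|_\circ^2 .$$

With $\nu_i=\Delta_i-Ps_i$ we have

$$\sum_i\langle s_i,z^{(i)}-u\rangle=\sum_i\langle\Delta_i,z^{(i)}-u\rangle_\circ-\sum_i\langle\nu_i,z^{(i)}\rangle_\circ+\Big\langle\sum_i\nu_i,u\Big\rangle_\circ .$$

By Proposition 2, $\nu_i$ has mean zero given the first $i$ blocks. So the middle sum has mean zero. The last term is at most $\|u\|_\circ^2/(2\gamma)+\frac\gamma2\|\sum_i\nu_i\|_\circ^2$.

Each $\nu_i$ is determined by the end of block $i+2$. The even-indexed and the odd-indexed $\nu_i$ thus form two martingale difference sequences, and $\mathbb E\|\sum_i\nu_i\|_\circ^2\le2\sum_i\mathbb E\|\Delta_i\|_\circ^2$. Now (3) follows from $\|u\|_\circ^2\le3D^2$ and $\frac72\cdot814\le3000$.

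For the last claim, note that (6) needs only $B\succeq I$. It gives $\sum_i\alpha_i^2\le p\|s\|^2$, and hence $\mathbb E\|q_m\|^2\le4pm\Lambda\|s\|^2$. The factor $I-hB^{-1}\phi\phi^\top$ is a contraction in $\|\cdot\|_B$, so $\|b_m\|\le\|w\|\sum_i\|x_i\|$. Therefore $\mathbb E\|\Delta\|^2\le36p^2m^3\Lambda^2\|s\|^2$.

We may assume $m\le T$, since otherwise $z_t=0$. Then $z_t$ has $L_2$ norm at most $6\gamma pT^{5/2}\Lambda^{3/2}$. The sum in question has $L_2$ norm at most $6\gamma pT^{7/2}\Lambda^2\le\gamma e^{4L}$. ∎

### C.3 The memory lower bound

*Proof of Theorem 5.* The notation in this proof is local. Let $m=\sqrt T$ and $n=\lfloor p/2\rfloor$, and split time into $m$ windows of $m$ rounds.

Given $U\in\mathbb R^{k\times p}$, a feature is *rare* with probability $1/m$, and then equals $T^7$ times a uniformly chosen row of $U$. Otherwise it is *common*, and uniform on the unit sphere. Then $d_\lambda\le k+1$, and $\operatorname{tr}\Sigma\le T^{15}$ provided $\|U\|_F^2\le2kp$. Every $u\in\ker U$ with $\|u\|^2\le\frac12$ lies in $\mathcal E_1$. For a unit vector $w$ and a common feature $x$,

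$$\mathbb E[\operatorname{sign}\langle x,w\rangle\,x]=\mu w,\qquad(2p)^{-1/2}\le\mu\le p^{-1/2}.$$

*Step 1: a small state confines the safe iterates to a subspace.* Fix a window $j$, a state $\sigma$, and a subspace $V$ with $\dim V<n$. A *trial* draws $w$ uniformly from the unit sphere of $V^\perp$. It then runs the learner through window $j$ from state $\sigma$, on common features only, with losses $\ell_t(y)=\operatorname{sign}\langle x_t,w\rangle\,y$. Running a trial does not involve $U$. The trial *escapes* if some iterate satisfies

$$\operatorname{dist}(\beta_t,V)>1/T\quad\text{and}\quad\|U\beta_t\|_\infty\le T^{-5}. \tag{8}$$

We claim that there is a $U$ with $\|U\|_F^2\le2kp$ such that every pair $(j,\sigma)$ has a subspace $V(j,\sigma)$ with escape probability at most $1/T$.

Let $U$ have independent standard Gaussian entries, and fix $(j,\sigma)$. Start from $V_0=\{0\}$. For $i=1,\dots,n$, run a fresh trial with $V_{i-1}$, let $b_i$ be its iterate at a uniformly random round, and set $V_i=V_{i-1}+\operatorname{span}(b_i)$. This process is independent of $U$. Let $A$ be the event that every $b_i$ satisfies (8) with $V=V_{i-1}$.

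Fix vectors $b_i$ that satisfy the distance conditions. Given the restriction of $U$ to $V_{i-1}$, the entries of $Ub_i$ are independent Gaussians with standard deviation above $1/T$. Hence $\Pr(A)\le T^{-4kn}$. By Markov's inequality, $\Pr(A\mid U)<T^{-2n}$ except with probability $T^{-2kn}$.

If every subspace had escape probability above $1/T$, we would have $\Pr(A\mid U)\ge(Tm)^{-n}\ge T^{-2n}$. So a suitable subspace exists except with probability $T^{-2kn}$. For large $T$, the union bound over the $m2^{pk}$ pairs is below $1/4$. Since $\Pr(\|U\|_F^2\le2kp)\ge\frac12$, the claim follows. Fix such a $U$. We may assume that its rare features are distinct and not of unit norm.

*Step 2: the adversary.* Rare rounds have loss $|y|$. At the start of window $j$, the adversary reads the state $\sigma$ and draws $w_j$ uniformly from the unit sphere of $V(j,\sigma)^\perp$.

Call a round *live* if no earlier round of its window is rare. Live common rounds have loss $\operatorname{sign}\langle x_t,w_j\rangle\,y$, and other common rounds have loss zero. If $|\langle\beta_t,w_j\rangle|>1/T$ in a live round, the adversary *stops*: from that round on, all common rounds have loss zero.

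The learner's expected total loss on common rounds is then at least $-1$. Let $\theta$ be the sum of the gradients of the common rounds, and let $P_\perp$ project onto $\ker U$. Using comparators in $\ker U$ gives

$$\mathrm{Reg}(\mathcal E_1)\ge\mathbb E[\text{loss on rare rounds}]+\tfrac1{\sqrt2}\,\mathbb E\|P_\perp\theta\|-1. \tag{9}$$

Up to the stop, the iterates in the live rounds of a window can be coupled with those of a trial. An iterate that causes a stop is at distance more than $1/T$ from $V(j,\sigma)$. So the probability of stopping at an iterate with $\|U\beta_t\|_\infty\le T^{-5}$ is at most $m/T=1/m$. Any other stopping iterate has conditional expected rare loss at least $T^7T^{-5}/(mk)\ge T$. Thus

$$\mathbb E[\text{loss on rare rounds}]\ge T\big(\Pr(\text{stop})-1/m\big). \tag{10}$$

*Step 3: without a stop, the gradient sum is large.* Consider the game in which the adversary never stops. It agrees with the real game until the stop. Let $\theta_j$ be its sum of common gradients in window $j$. Given the past, $\theta_j$ has mean zero, because $w_j$ is symmetric.

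The number of live common rounds is independent of $w_j$ and has mean at least $m/4$. Also $\mathbb E\|P_\perp w_j\|^2\ge1-k/(p-n)\ge\frac12$. Hence $\mathbb E\|P_\perp\theta_j\|^2=\Omega(m^2/p)$.

Given $w_j$ and that number, $\theta_j$ is a sum of at most $m$ i.i.d. unit vectors with mean $\mu w_j$. Theorem 13 and $m\ge p$ give $\mathbb E\|\theta_j\|^4=O(m^4/p^2+m^2)=O(m^4/p^2)$.

Let $Y=\|\sum_jP_\perp\theta_j\|$. By orthogonality of the increments $\mathbb EY^2=\Omega(m^3/p)$, and by Theorem 13 $\mathbb EY^4=O(m^6/p^2)$. The Paley–Zygmund inequality yields an absolute $c_3>0$ with

$$\Pr\big(Y\ge c_3T^{3/4}/\sqrt p\big)\ge c_3.$$

If $\Pr(\text{stop})\le c_3/2$, then $\mathbb E\|P_\perp\theta\|\ge\frac12c_3^2T^{3/4}/\sqrt p$. Otherwise the right side of (10) is $\Omega(T)$. In both cases (9) proves the lower bound.

*Step 4: $O(pk)$ numbers suffice.* A proper learner can play $0$ until it has stored all $k$ rare features, which it recognizes by their norms. This takes at most $mk(1+\ln k)$ rounds in expectation.

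As in Lemma 9, the conditional mean of a gradient has $H^{-1}$-norm at most $p^{-1/2}+m^{-1/2}$, the two terms coming from common and rare features. The martingale part contributes at most $\sqrt{(k+1)T}$. So the wait costs $\tilde O(\sqrt{kT})$. The learner then knows $H$, which is a multiple of the identity plus a matrix of rank at most $k$, and applies Proposition 1. ∎

## D Supporting results

**Theorem 11** (Matrix Bernstein, from [22, Theorem 1.4]). *Let $X_i$ be independent $d\times d$ matrices with $0\preceq X_i\preceq\mu I$ and $\sum_i\mathbb EX_i\preceq I$. For $0<t\le1$,*

$$\Pr\Big(\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|\ge t\Big)\le2d\,e^{-3t^2/(8\mu)}.$$

**Theorem 12** (Ledoux; see [21, Proposition 2.1]). *If $f$ is convex and $\mu$-Lipschitz, and $\xi$ is a vector of independent random signs, then $\Pr(f(\xi)\ge\mathbb Ef(\xi)+\mu t)\le e^{-t^2/8}$ for all $t\ge0$.*

**Theorem 13** (from Burkholder's inequality). *Martingale differences $d_j$ in a Euclidean space satisfy*

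$$\Big(\mathbb E\Big\|\sum_jd_j\Big\|^4\Big)^{1/2}\le9\sum_j\big(\mathbb E\|d_j\|^4\big)^{1/2}.$$

**Theorem 14** (Operator monotonicity, Löwner–Heinz). *If $0\preceq A\preceq B$ and $0<t\le1$, then $A^t\preceq B^t$.*
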